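# On Recovering an Unknown Smooth Symmetric Function from a Generic Sum of its Shifts and Dilates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study functions of the form

$$f(\mathbf x)=\sum_{j=1}^m c_j\,s_j^{-n}\,G\Big(\frac{\mathbf x-\mathbf t_j}{s_j}\Big),\qquad \mathbf x\in\mathbb R^n,$$

when nothing but $f$ is known. Let $G\ne0$ be even or odd, integrable, and have a rapidly decreasing Fourier transform. Suppose that the $c_j$ are nonzero, the $\mathbf t_j$ are distinct, and $s_2/s_1,\dots,s_m/s_1$ are multiplicatively independent. We prove that, up to normalisation, $f$ has no other representation with at most $m$ terms and a function $G$ of this kind. Thus $f$ determines both the parameters and $G$, for every $m$ and every $n\ge1$. The same holds for all parameters outside an algebraic hypersurface which does not depend on $G$. Among representations with positive coefficients, distinct shifts and distinct dilations, uniqueness holds with no genericity assumption and no bound on the number of terms.

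## §1. Introduction

Suppose that we are given a function $f$ and are told that

$$(1)\qquad f(\mathbf x)=\sum_{j=1}^m c_j\,s_j^{-n}\,G\Big(\frac{\mathbf x-\mathbf t_j}{s_j}\Big),\qquad \mathbf x\in\mathbb R^n .$$

We are not told $m$, the coefficients $c_j\in\mathbb R$, the shifts $\mathbf t_j\in\mathbb R^n$ or the scales $s_j>0$. Nor are we told $G$. We ask whether all of these can be found from $f$, and call this *blind recovery*. One ambiguity is always present. We may replace $c_j$ by $cc_j$, $s_j$ by $ss_j$, and $G(\mathbf x)$ by $c^{-1}s^nG(s\mathbf x)$. We call this a change of normalisation.

In statistics, (1) is a location–scale mixture whose component density is unknown. In approximation theory it is, for instance, a sum of radial basis functions of varying widths and unknown profile. For $n=1$ it also covers, after differentiation, a network with one hidden layer,

$$(2)\qquad f(x)=\sum_{j=1}^m c_j\,g(a_jx-b_j),\qquad x\in\mathbb R,$$

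whose activation function $g$ is unknown.

When $G$ or $g$ is known, uniqueness is a question of linear independence; see [16] for mixtures and [1, 13] for networks. Buhmann and Pinkus [5] raised the problems of finding an unknown $G$ and of finding unknown dilations, and treated them separately. Their Theorem 4 finds $G$ when there are no dilations and $f$ has a special expansion at infinity. Their Theorem 6 concerns dilations of a known $g$. (It asks that $g$ and $g'$ be integrable with $\widehat{g'}(0)\ne0$. These conditions are incompatible, and we make no use of that theorem.)

Other results on unknown functions separate the summands by geometric means, using the directions of ridge functions [6] or the distance between the shifts [8]. Neither is available for overlapping terms on a line. There the closest work is that of Bordes, Mottelet and Vandekerkhove [3] and Hunter, Wang and Hettmansperger [9]. They recover an unknown even density from a mixture of two or three of its shifts, without dilations. We know of no corresponding theorem with unknown dilations.

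Let $\mathcal K$ be the space of real $G\in L^1(\mathbb R^n)$ with $\hat G(\boldsymbol\omega)=O(\|\boldsymbol\omega\|^{-k})$ at infinity for every $k$. It contains every function all of whose derivatives are integrable. We call the scales *independent* if $\log(s_2/s_1),\dots,\log(s_m/s_1)$ are linearly independent over $\mathbb Q$.

Our main result is Theorem 7. Let $G\in\mathcal K\setminus\{0\}$ be even or odd, and let (1) have nonzero coefficients, distinct shifts and independent scales. Then every representation of $f$ by at most $m$ shifts and dilates of an even or odd distribution has the same parameters, up to normalisation. If that distribution is in $\mathcal K$, it is $G$, up to the same normalisation. Corollary 8 applies this to (2).

Theorem 9 replaces the conditions on the parameters by the nonvanishing of one polynomial. Theorem 10 needs no arithmetic condition and no bound on the number of terms, provided that both representations have positive coefficients, distinct shifts and distinct scales. Theorem 11 describes all pairs of parameter sets that can be confused for an even $G\in\mathcal K$. Theorem 12 does without symmetry when two different combinations of the same summands are given.

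The idea is the following. Reflecting $f$ in the origin gives a second combination of shifts and dilates of the same unknown function. If there are only shifts, that function can be eliminated by cross-multiplication, as in [9] and in multichannel blind deconvolution [15]. Dilations do not commute with shifts, so this step fails. We use common multiples in the group algebra instead, and are left with a divisibility question in that algebra.

Section 2 contains the elimination. Section 3 treats shifts alone, for every $m\ge3$, with rationally independent differences and without smoothness. Section 4 contains the main results. Section 5 shows that finitely many moments of $f$ determine the parameters if, in addition, the coefficients are positive and $G$ is even and decays exponentially. We obtain no stability estimates and no explicit bound on the number of moments.

Some conditions are plainly needed. Without a restriction such as symmetry we could take $m=1$ and $G=f$. The same choice is available for even $G$ if all the $\mathbf t_j$ are zero.

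## §2. Linear Relations between Shifts and Dilates

Set $T_{\mathbf t}G=G(\cdot-\mathbf t)$ and $D_sG=s^{-n}G(\cdot/s)$ for $\mathbf t\in\mathbb R^n$ and $s>0$. Then

$$D_sT_{\mathbf t}=T_{s\mathbf t}D_s,\qquad \widehat{T_{\mathbf t}D_sG}(\boldsymbol\omega)=e^{-i\mathbf t\cdot\boldsymbol\omega}\,\hat G(s\boldsymbol\omega).$$

The $T_{\mathbf t}D_s$ form a solvable group. Let $\mathcal A$ be its real group algebra, which acts on distributions. Then (1) reads $f=\mu G$, where

$$(3)\qquad \mu=\sum_{j=1}^m c_j\,T_{\mathbf t_j}D_{s_j}.$$

A change of normalisation replaces $\mu$ by $\mu\,cD_s$. Terms are always counted after like terms have been collected.

Let $\mathcal R$ be the commutative subalgebra spanned by the shifts. Each $p\in\mathcal R$ acts on Fourier transforms as multiplication by an exponential sum $\hat p$. Hence $\mathcal R$ has no zero divisors. We define $p^{(s)}\in\mathcal R$ by $D_sp=p^{(s)}D_s$. Every element of $\mathcal A$ is a finite sum $\sum_s p_sD_s$ with $p_s\in\mathcal R$, and the $s$ with $p_s\ne0$ are its *scales*.

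We also use the ring $\mathcal B\supset\mathcal A$ of formal sums $\sum_s p_sD_s$ having only finitely many scales below any given bound. These are series of Mal'cev–Neumann type [10]. The term of smallest scale is the *leading term*. Leading terms multiply, so $\mathcal B$ has no zero divisors.

If the leading term of $\mu$ is $u=cT_{\mathbf t}D_s$ with $c\neq0$, then $\mu=u(1-\rho)$, where all scales of $\rho$ exceed $1$. Thus

$$(4)\qquad \mu^{-1}=\sum_{k\ge0}\rho^ku^{-1}\in\mathcal B .$$

This applies to (3) when the $s_j$ are distinct and $\mu\neq0$.

Changing every $T_{\mathbf t}$ into $T_{-\mathbf t}$ defines an automorphism $\mu\mapsto\mu^*$ of $\mathcal A$ and of $\mathcal B$. We call $\mu$ *even* if $\mu^*=\mu$ and *odd* if $\mu^*=-\mu$. With $G^*(\mathbf x)=G(-\mathbf x)$ we have $(\mu G)^*=\mu^*G^*$.

The first lemma, with its proof, goes back to Tamari [12].

**Lemma 1.** *For $\mu_1,\mu_2\in\mathcal A$ there are $\alpha,\beta\in\mathcal A$, not both zero, with $\alpha\mu_1=\beta\mu_2$. The same is true with multiplication on the right.*

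**Proof:** Let $S$ be the set of group elements occurring in $\mu_1$ or $\mu_2$. A solvable group is amenable, so Følner's condition gives a finite nonempty set $F$ with $|FS|<2|F|$. The linear map $(\alpha,\beta)\mapsto\alpha\mu_1-\beta\mu_2$ sends the pairs supported on $F$ into a space of smaller dimension, and so has a nonzero kernel. The right-hand version is proved in the same way. ■

We say that a distribution $G$ has the *independence property* if $\mu G=0$, $\mu\in\mathcal A$, implies $\mu=0$. The next theorem supplies the functions we need. For a single dilation factor and compact support see [14]. For three terms, and for Fourier transforms of eventually decreasing modulus, see [4]. The counting by levels in the proof is borrowed from the theory of greedy lattice animals [7].

**Theorem 2.** *Every nonzero $G\in\mathcal K$ has the independence property.*

**Proof:** Suppose that $\sum_{k=0}^Kp_kD_{s_k}G=0$, with $s_0<\dots<s_K$ and $p_0\ne0$. Choose $\mathbf z\ne\mathbf 0$ such that $\hat p_0(\mathbf z)\hat G(s_0\mathbf z)\ne0$. This shows in particular that $K\ge1$. Put

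$$P(r)=\hat p_0(r\mathbf z),\qquad \phi(r)=\hat G(rs_0\mathbf z),\qquad \lambda_k=s_k/s_0 .$$

There is an interval $I\subset[1/2,3/2]$ on which $|\phi|\ge c_0>0$, and

$$(5)\qquad |P(r)\phi(r)|\le C_0\max_{1\le k\le K}|\phi(\lambda_kr)|,\qquad r>0 .$$

A *path* is a sequence $\mathbf v_0=\mathbf 0,\mathbf v_1,\dots,\mathbf v_N$ in $\mathbb Z_+^K$ in which each step adds a unit vector. We write $\Lambda_i=\prod_k\lambda_k^{v_{ik}}$. By (5), for each $r\in I$ and each $N$ there is a path with

$$(6)\qquad c_0\prod_{i<N}|P(\Lambda_ir)|\le C_0^N\,|\phi(\Lambda_Nr)| .$$

We shall find an $r$ for which the product is at least exponentially small on every path.

We begin with the small values of $P$. It is a nonzero exponential sum with, say, $d$ distinct real frequencies. By a Vandermonde argument, $\max_{k<d}|P^{(k)}(r)|$ has a positive lower bound on $\mathbb R$. Each derivative of $P$ is bounded. We can therefore cut $\mathbb R$ into intervals of a fixed length, on each of which the real or the imaginary part $u$ of $P$ satisfies $|u^{(k)}|\ge c_1>0$ for some $k<d$.

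On such an interval consider the set where $|u|\le e^{-L}$. If $k=0$, it is empty for large $L$. Otherwise it has at most $2k+1$ components, by Rolle's theorem. A $k$th divided difference shows that each component has length $O(e^{-L/k})$. Put $\delta=e^{-L/d}$. It follows that, for large $L$, the set $\{|P|\le e^{-L}\}$ is covered in every unit interval by $C_1$ intervals of length $\delta$.

Now let $1\le M_1<\dots<M_h$, with $M_{i+1}/M_i\ge1/\delta$. By induction on $i$, the set of $r\in I$ with $|P(M_lr)|\le e^{-L}$ for all $l\le i$ is covered by at most $(2C_1\delta)^iM_i/\delta$ intervals of length $\delta/M_i$. Hence

$$(7)\qquad \big|\{r\in I:\ |P(M_lr)|\le e^{-L},\ l=1,\dots,h\}\big|\le(2C_1\delta)^h .$$

Fix a positive integer $\ell$ with $\lambda_1^\ell\ge e^{1/d}$. For a positive integer $L$, let $E_L$ be the set of $r\in I$ for which some path has at least $N/L^2$ indices $i<N$ with $|P(\Lambda_ir)|\le e^{-L}$. From these indices we can select $h=\lceil N/(\ell L^3)\rceil$ which are at least $\ell L$ apart, so that (7) applies to them.

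The selected $\mathbf v_i$ are described by $K$ nondecreasing sequences of length $h$ in $\{0,\dots,N\}$. The number of possibilities is at most

$$\binom{N+h}{h}^K\le\big(e(1+\ell L^3)\big)^{Kh}.$$

Thus

$$|E_L|\le\Big(2C_1e^{-L/d}\big(e(1+\ell L^3)\big)^K\Big)^h\le e^{-L/(2d)}$$

for all $L\ge L_1$, where $L_1\ge2$ does not depend on $N$. Increase $L_1$ so that the sum of these bounds is less than $|I|$.

For each $N$ choose $r\in I$ outside all the $E_L$, $L\ge L_1$. On every path,

$$\sum_{i<N}\log^+\frac1{|P(\Lambda_ir)|}\le L_1N+\sum_{L\ge L_1}\frac N{L^2}\le(L_1+1)N .$$

Therefore (6) gives

$$c_0\le\big(C_0e^{L_1+1}\big)^N\sup_{r\ge\lambda_1^N/2}|\phi(r)| .$$

Since $G\in\mathcal K$, the right-hand side tends to zero as $N\to\infty$. This is a contradiction. ■

We can now eliminate an unknown function. Nothing is assumed about the distribution $H$ below.

**Proposition 3.** *Let $G$ have the independence property. Let $\mu_1,\mu_2,\tilde\mu_1,\tilde\mu_2\in\mathcal A$, with $\mu_1,\mu_2\ne0$, and suppose that $\mu_iG=\tilde\mu_iH$, $i=1,2$. Then there are nonzero $\alpha,\beta\in\mathcal A$ such that*

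$$(8)\qquad \alpha\mu_1=\beta\mu_2,\qquad \alpha\tilde\mu_1=\beta\tilde\mu_2 .$$

*If $\mu_1$ is invertible in $\mathcal B$, then $\nu=\mu_1^{-1}\tilde\mu_1$ is nonzero and satisfies $\mu_2\nu=\tilde\mu_2$.*

**Proof:** Choose $\alpha,\beta$, not both zero, with $\alpha\tilde\mu_1=\beta\tilde\mu_2$. Then $(\alpha\mu_1-\beta\mu_2)G=0$, which gives (8). As there are no zero divisors, neither $\alpha$ nor $\beta$ is zero. Next,

$$\beta\mu_2\nu=\alpha\mu_1\nu=\alpha\tilde\mu_1=\beta\tilde\mu_2,$$

and we cancel $\beta$. Finally, $\tilde\mu_1\ne0$ because $\mu_1G\ne0$. ■

Suppose in particular that $\mu G=\tilde\mu H$, where $G$ has the independence property and each of $G$, $H$ is even or odd. Reflection gives $\mu^*G=\epsilon\tilde\mu^*H$ with $\epsilon=\pm1$. If $\mu$ is invertible in $\mathcal B$ and $\nu=\mu^{-1}\tilde\mu$, the proposition gives $\mu^*\nu=\epsilon\tilde\mu^*=\epsilon\mu^*\nu^*$. Hence

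$$(9)\qquad \nu=\mu^{-1}\tilde\mu\ \text{ is nonzero, and is even or odd.}$$

## §3. Blind Recovery with Shifts

We need a lemma for counting the terms of a product. It will be applied to shifts here, and to logarithms of scales in Section 4. A *representation* of an element of $S+U$ is a way of writing it as $\sigma+\kappa$ with $\sigma\in S$ and $\kappa\in U$.

**Lemma 4.** *Let $S=\{\sigma_1,\dots,\sigma_m\}$ and $U\ne\emptyset$ be finite subsets of a real vector space, with $\sigma_2-\sigma_1,\dots,\sigma_m-\sigma_1$ linearly independent over $\mathbb Q$. Let $W\subset S+U$ contain every element that has exactly one representation. Then $|W|\ge m$. If $|W|=m$, then $U$ is a single point in each of the following cases.*

*(a) $m\ge3$ and $U=-U$.*

*(b) $m\ge2$ and $W$ also contains every element that has exactly two representations.*

**Proof:** The group generated by $S\cup U$ is isomorphic to some $\mathbb Z^d$, in which $S$ is affinely independent. By an *order* we mean the total order induced by a linear functional that is injective on $\mathbb Z^d$. Such functionals are dense, so every arrangement of $S$ is induced by an order.

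In any order, the least element of $S+U$ has exactly one representation. Taking for each $j$ an order in which $\sigma_j$ is the first element of $S$, we obtain elements $w_j=\sigma_j+\kappa_j$ of $W$. They are distinct, because their representations are unique. Thus $|W|\ge m$.

Suppose that $W=\{w_1,\dots,w_m\}$. In *every* order in which $\sigma_j$ comes first, the least element of $S+U$ must then be $w_j$. So $\kappa_j$ is the least element of $U$ in every such order.

In case (a), take an order with $\sigma_i$ first and $\sigma_j$ last. Considering also its reverse, we see that $\kappa_i$ and $\kappa_j$ are the least and greatest elements of $U$. Hence $\kappa_j=-\kappa_i$ for all $i\ne j$. Since $m\ge3$, all the $\kappa_j$ are zero, and $U=\{0\}$.

In case (b), assume that $|U|\ge2$. Take an order with $\sigma_i$ first and $\sigma_j$ second, and let $\kappa$ be the second element of $U$. The only possible representations of the second least element of $S+U$ are $\sigma_j+\kappa_i$ and $\sigma_i+\kappa$. This element is therefore some $w_k$ with $k\ne i$, which forces $k=j$ and $\kappa_j=\kappa_i$. So all the $\kappa_j$ are equal. Their common value is the least element of $U$ both in an order and in its reverse, contradicting $|U|\ge2$. ■

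**Theorem 5.** *Let $m\ge3$, let the $c_j$ be nonzero, and let $\mathbf t_2-\mathbf t_1,\dots,\mathbf t_m-\mathbf t_1$ be linearly independent over $\mathbb Q$. Let $G\ne0$ and $H$ be even integrable functions with*

$$\sum_{j=1}^mc_j\,G(\cdot-\mathbf t_j)=\sum_{j=1}^m\tilde c_j\,H(\cdot-\tilde{\mathbf t}_j).$$

*Then, after renumbering, $\tilde{\mathbf t}_j=\mathbf t_j$, $\tilde c_j=cc_j$ and $G=cH$ for some $c\ne0$.*

**Proof:** We may assume that $\mathbf t_1=\mathbf 0$. Write the equation as $pG=qH$ with $p,q\in\mathcal R$. Then $p^*G=q^*H$, and so $(pq^*-p^*q)G=0$. Since $\hat G$ is nonzero on an open set, we obtain $pq^*=p^*q$. This is the criterion used in [9].

We now factor, in the manner of Ritt [11]. Let $\mathcal R_0$ be the ring of Laurent polynomials in the independent variables $Y_j=T_{\mathbf t_j}$, $j=2,\dots,m$. It has unique factorisation, and $p=c_1+\sum_{j\ge2}c_jY_j$ and $p^*$ are primes in it. They are not associates, because a simplex with at least three vertices is not centrally symmetric.

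Since $\mathcal R$ is a free $\mathcal R_0$-module, $p$ divides each coordinate of $q$. Thus $q=p\nu$ with $0\ne\nu\in\mathcal R$, and $pq^*=p^*q$ shows that $\nu$ is even. Apply Lemma 4(a), with $S$, $U$ and $W$ the sets of shifts occurring in $p$, $\nu$ and $q$. It shows that $\nu$ is a constant $c$. Finally, $p(G-cH)=0$ and $\hat p\neq0$ on a dense set, so $G=cH$. ■

In particular, location mixtures of an unknown symmetric density are identifiable for almost all shifts, for every number $m\ge3$ of components.

## §4. Blind Recovery with Dilation and Shifts

The quotient $\nu$ in (9) is at first an infinite series, and the commutative factorisation argument above does not apply to it. The following proposition takes the place of that argument.

**Proposition 6.** *Let $m\ge2$, let $s_1,\dots,s_m$ be independent, and let*

$$\mu_i=\sum_{j=1}^mp_{ij}D_{s_j},\qquad i=1,2,$$

*where $p_{ij}\in\mathcal R$ and $p_{1j}p_{2k}\ne p_{2j}p_{1k}$ for $j\ne k$. Suppose that $0\ne\nu\in\mathcal B$, and that $\mu_1\nu$ and $\mu_2\nu$ belong to $\mathcal A$. Then $\nu\in\mathcal A$. Moreover, $\mu_1\nu$ and $\mu_2\nu$ together have at least $m$ distinct scales. They have exactly $m$ only if $\nu$ has a single scale.*

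**Proof:** For $k=2,\dots,m$, let $\Gamma_k$ be the multiplicative group generated by the $s_j/s_1$ with $j\ne k$, and put

$$\eta_k=p_{2k}\mu_1-p_{1k}\mu_2 .$$

The coefficient of $D_{s_k}$ in $\eta_k$ vanishes, and the other coefficients do not. So $\eta_k\ne0$, its scales lie in $s_1\Gamma_k$, and $\eta_k\nu\in\mathcal A$.

Split $\nu$ into parts according to the cosets of $\Gamma_k$ in which its scales lie. Multiplication by $\eta_k$ sends nonzero parts to nonzero series, and these have their scales in different cosets. Since $\eta_k\nu$ is a finite sum, the scales of $\nu$ meet only finitely many cosets of $\Gamma_k$.

By independence, $\Gamma_2\cap\dots\cap\Gamma_m=\{1\}$. A scale is therefore determined by its cosets modulo $\Gamma_2,\dots,\Gamma_m$. Hence $\nu$ has finitely many scales, and $\nu\in\mathcal A$.

Write $\nu=\sum_uq_uD_u$. The pair of coefficients of $D_w$ in $\mu_1\nu$ and $\mu_2\nu$ is

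$$\sum_{s_ju=w}(p_{1j},p_{2j})\,q_u^{(s_j)} .$$

The vectors $(p_{1j},p_{2j})$ are pairwise linearly independent over $\mathcal R$. This sum cannot, therefore, vanish if it has one or two nonzero summands. The remaining assertions follow from Lemma 4(b), applied to the logarithms of the scales. ■

We come to the main result.

**Theorem 7.** *Let $G$ be even or odd and have the independence property. Let $f=\mu G$, where $\mu$ is as in (3), with nonzero coefficients, distinct shifts and independent scales. Suppose that also $f=\tilde\mu H$, where $\tilde\mu\in\mathcal A$ and $H$ is an even or odd distribution. Then the following hold.*

*(a) $\tilde\mu=\mu\nu$ for an even or odd $\nu\in\mathcal A$.*

*(b) If $\tilde\mu$ has at most $m$ terms, then $\nu=cD_s$ for some $c\ne0$ and $s>0$. That is, $\tilde\mu$ has exactly $m$ terms and, after renumbering,*

$$\tilde c_j=cc_j,\qquad \tilde{\mathbf t}_j=\mathbf t_j,\qquad \tilde s_j=ss_j,\qquad j=1,\dots,m .$$

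*(c) If $G$ and $H$ belong to $\mathcal K$, then $G=\nu H$.*

By Theorem 2, the hypothesis on $G$ holds for every nonzero even or odd $G\in\mathcal K$.

**Proof:** The scales are distinct, so $\mu$ is invertible in $\mathcal B$ and (9) holds. We deduce (a) and (b) from (9) alone.

Let $m\ge2$. Both $\mu\nu=\tilde\mu$ and $\mu^*\nu=\pm\tilde\mu^*$ belong to $\mathcal A$, and they have the same scales. Proposition 6 applies to $\mu_1=\mu$ and $\mu_2=\mu^*$, because for $j\ne k$

$$p_{1j}p_{2k}-p_{2j}p_{1k}=c_jc_k\big(T_{\mathbf t_j-\mathbf t_k}-T_{\mathbf t_k-\mathbf t_j}\big)\ne0 .$$

This proves (a). If $\tilde\mu$ has at most $m$ terms, the proposition also gives $\nu=qD_s$ with $q\in\mathcal R$. Then $\mu\nu$ has $m$ times as many terms as $q$, so $\nu=cT_{\mathbf t}D_s$.

If $m=1$, then $\mu$ is invertible in $\mathcal A$ and the same two conclusions are immediate. In either case, $cT_{\mathbf t}D_s$ is even or odd only when $\mathbf t=\mathbf 0$. This proves (b).

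For (c), the function $G-\nu H$ belongs to $\mathcal K$ and is annihilated by $\mu$. By Theorem 2 it is zero. ■

**Remark:** The bound on the number of terms in (b) is needed. If $G\in\mathcal K$, then $H=\sum_{k\ge0}(-\frac12D_2)^kG$ belongs to $\mathcal K$, and $f=\mu(1+\frac12D_2)H$ is a representation with $2m$ terms.

The assumptions on $G$ and $H$ also have a purpose. The characteristic function $B$ of $[-1,1]$ satisfies

$$B=\big(\tfrac13T_{-2/3}D_{1/3}+\tfrac23T_{1/3}D_{2/3}\big)B .$$

So (b) fails for $G=B$ and $m=2$. Moving all three terms to one side gives an admissible $\mu$ with $\mu B=0$. For this $\mu$ we have $\mu G=\mu(G+B)$, so (c) can fail if $H\notin\mathcal K$.

We next apply the theorem to (2). If $g^{(r)}$ is even or odd, then $g(-x)$ differs from $\pm g(x)$ by a polynomial of degree less than $r$. We may therefore take all the $a_j$ to be positive.

**Corollary 8.** *Suppose that, for some $r\ge0$, the derivative $g^{(r)}$ is a nonzero even or odd element of $\mathcal K$. Let $f$ be as in (2), with nonzero $c_j$, distinct $b_j/a_j$, and independent $a_j>0$. Suppose that $f$ differs by a polynomial of degree less than $r$ from*

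$$\sum_{j=1}^m\tilde c_j\,h(\tilde a_jx-\tilde b_j),\qquad \tilde a_j>0,$$

*where $h$ is continuous and its $r$th distributional derivative is even or odd. Then, after renumbering,*

$$\tilde c_j=\gamma c_j,\qquad \tilde a_j=\lambda a_j,\qquad \tilde b_j=\lambda b_j$$

*for some $\gamma\ne0$ and $\lambda>0$. If $h^{(r)}\in\mathcal K$, then $g(x)-\gamma h(\lambda x)$ is a polynomial of degree less than $r$.*

**Proof:** Differentiate $r$ times. Apply Theorem 7 to $G=g^{(r)}$ and $H=h^{(r)}$, with coefficients $c_ja_j^{r-1}$, shifts $b_j/a_j$ and scales $1/a_j$. ■

The logistic function, $\tanh$, $\arctan$ and the error function are covered with $r=1$. The softplus, GELU and SiLU activations are covered with $r=2$.

Independence of the scales holds almost everywhere, but it is not an open condition. The next theorem gives uniqueness on an open dense set of parameters, the same set for every $G$.

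**Theorem 9.** *For each $m$ and $n$ there is a nonzero polynomial $\Delta$ in the variables $(c_j,\mathbf t_j,s_j)_{j=1}^m$ with the following property. Let $\Delta\ne0$ at the parameters of $\mu$, and let $G$ be even or odd and have the independence property. If $\mu G=\tilde\mu H$, where $\tilde\mu$ has at most $m$ terms and $H$ is an even or odd distribution, then $\tilde\mu=\mu\,cD_s$. If also $G,H\in\mathcal K$, then $G=cD_sH$.*

**Proof:** We consider only $\mu$ with nonzero coefficients and distinct scales, and include the corresponding factors in $\Delta$. We show that, for $\epsilon=\pm1$, the condition

$$(10)\qquad \mu^{-1}\tilde\mu=\epsilon\,(\mu^*)^{-1}\tilde\mu^*$$

is described by polynomial equations in the parameters of $\mu$ and $\tilde\mu$.

Let $T_{\mathbf t}D_s$ act on formal power series by $\Phi(\boldsymbol\omega)\mapsto e^{-i\mathbf t\cdot\boldsymbol\omega}\Phi(s\boldsymbol\omega)$. Let $V_k$ be the space of series having no terms of degree less than $k$.

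Every nonzero $\eta=\sum p_sD_s\in\mathcal A$ is injective on $V_k$ for large $k$. To see this, let $r$ be the least degree occurring in the Taylor series of the $\hat p_s$, and let $\pi_s$ be their parts of degree $r$. If $\Phi$ begins with a homogeneous polynomial $h$ of degree $k$, then the part of $\eta\Phi$ of degree $k+r$ is $h\sum_ss^k\pi_s$. This is nonzero for all large $k$. Similarly, the numbers

$$d_k=\sum_{j=1}^mc_js_j^k$$

are nonzero for large $k$, and then $\mu$ and $\mu^*$ are bijections of $V_k$.

Choose nonzero $\alpha,\beta\in\mathcal A$ with $\alpha\mu=\beta\mu^*$. Multiplying by $\alpha\mu$, we see that (10) holds in $\mathcal B$ if and only if $\alpha\tilde\mu=\epsilon\beta\tilde\mu^*$. By the injectivity just proved, this in turn holds if and only if (10) holds between operators on $V_k$ for large $k$.

For $h$ homogeneous of large degree $k$, we have $\mu^{-1}\tilde\mu h=h\sum_{r\ge0}Q_{k,r}$. Here $Q_{k,r}$ is homogeneous of degree $r$ and is determined by

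$$\sum_{l=0}^rQ_{k,l}\sum_{j=1}^mc_js_j^{k+l}\,\frac{(-i\mathbf t_j\cdot\boldsymbol\omega)^{r-l}}{(r-l)!}=\sum_{j=1}^m\tilde c_j\tilde s_j^{\,k}\,\frac{(-i\tilde{\mathbf t}_j\cdot\boldsymbol\omega)^r}{r!} .$$

Reversing all shifts multiplies $Q_{k,r}$ by $(-1)^r$. So (10) says that, for all large $k$, we have $Q_{k,r}=0$ whenever $(-1)^r\ne\epsilon$.

The recursion expresses the coefficients of $d_k\cdots d_{k+r}Q_{k,r}$ as polynomials in the parameters, defined for every $k\ge0$. For fixed parameters and fixed $r$, these coefficients are linear combinations of sequences $\lambda^k$ with $\lambda>0$. They vanish for all large $k$ if and only if they vanish for all $k\ge0$. Thus (10) is equivalent to a fixed family of polynomial equations, and by Hilbert's basis theorem to finitely many of them.

Let $Z$ be the set of parameters of $\mu$ for which (10) holds with some $\epsilon$ and some nonzero $\tilde\mu$ that has at most $m$ terms and is not of the form $\mu\,cD_s$. Projections of semialgebraic sets are semialgebraic, by the Tarski–Seidenberg theorem [2]. Hence $Z$ is semialgebraic.

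By the proof of Theorem 7, $Z$ contains no point with distinct shifts and independent scales. It therefore has empty interior. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial, and this gives $\Delta$. The assertions now follow from (9) and Theorem 2. ■

For mixtures the coefficients are positive. In that case there is an explicit open class of parameters within which uniqueness holds without exception.

**Theorem 10.** *Let each of $\mu,\tilde\mu\in\mathcal A\setminus\{0\}$ have positive coefficients, pairwise distinct shifts and pairwise distinct scales. Their numbers of terms are arbitrary. Let $G$ be even or odd and have the independence property, and let $H$ be an even or odd distribution. If $\mu G=\tilde\mu H$, then $\tilde\mu=\mu\,cD_s$. If also $G,H\in\mathcal K$, then $G=cD_sH$.*

**Proof:** Number the terms by increasing scale. The leading term of $\nu=\mu^{-1}\tilde\mu$ is

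$$(\tilde c_1/c_1)\,T_{(\tilde{\mathbf t}_1-\mathbf t_1)/s_1}\,D_{\tilde s_1/s_1}.$$

By (9), $\tilde{\mathbf t}_1=\mathbf t_1$ and $\nu$ is even. After changing the normalisation of $\tilde\mu$ we may assume that this leading term is $1$.

Suppose that $\nu\ne1$, and let $qD_u$, $u>1$, be the leading term of $\nu-1$. The leading coefficient of $\tilde\mu-\mu=\mu(\nu-1)$ is $c_1T_{\mathbf t_1}q^{(s_1)}$. This is a nonzero combination of shifts which is symmetric about $\mathbf t_1$.

On the other hand, this coefficient belongs to the scale $s_1u>s_1$. It therefore has the form $\tilde aT_{\tilde{\mathbf t}}-aT_{\mathbf t}$, with $a,\tilde a\ge0$ and $\mathbf t,\tilde{\mathbf t}\ne\mathbf t_1$. It is either a single term away from $\mathbf t_1$, or two terms of opposite signs. Neither is symmetric about $\mathbf t_1$. Hence $\nu=1$. The last assertion follows from Theorem 2. ■

**Remark:** Positivity cannot be omitted. Let $n=1$, $s=(1+\sqrt5)/2$ and $D=D_s$, and put

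$$\mu=1+T_1D+T_{1+s}D^2,\qquad \nu=1-(T_1+T_{-1})D+D^3 .$$

Since $1+s=s^2$,

$$\mu\nu=1-T_{-1}D-T_{1-s}D^2-T_{2s^2}D^3+T_1D^4+T_{1+s}D^5 .$$

Both $\mu$ and $\mu\nu$ have distinct shifts and distinct scales. As $\nu$ is even, $\mu(\nu H)=(\mu\nu)H$ gives two representations for every nonzero even $H\in\mathcal K$.

This example comes from grouping terms symmetrically. For arbitrary parameters, that is the only way in which two parameter sets can be confused.

**Theorem 11.** *For nonzero $\mu,\tilde\mu\in\mathcal A$ the following are equivalent.*

*(a) $\mu G=\tilde\mu H$ for some nonzero even $G\in\mathcal K$ and some even distribution $H$.*

*(b) $\mu\nu=\tilde\mu\tilde\nu$ for some nonzero even $\nu,\tilde\nu\in\mathcal A$.*

**Proof:** Given (b), let $G$ and $H$ be the images of a centred Gaussian under $\nu$ and $\tilde\nu$. Then $G\ne0$ by Theorem 2, and (a) holds.

Given (a), Proposition 3 provides nonzero $\alpha,\beta$ with $\alpha\mu=\beta\mu^*$ and $\alpha\tilde\mu=\beta\tilde\mu^*$. By Lemma 1, $\mu\gamma=\tilde\mu\tilde\gamma$ for some nonzero $\gamma,\tilde\gamma\in\mathcal A$. Then

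$$\alpha\mu\gamma^*=\beta\mu^*\gamma^*=\beta\tilde\mu^*\tilde\gamma^*=\alpha\tilde\mu\tilde\gamma^*,$$

so $\mu\gamma^*=\tilde\mu\tilde\gamma^*$. If $\gamma+\gamma^*\ne0$, take $\nu=\gamma+\gamma^*$ and $\tilde\nu=\tilde\gamma+\tilde\gamma^*$. Otherwise $\gamma$ and $\tilde\gamma$ are both odd, and we multiply them on the right by $T_{\mathbf t}-T_{-\mathbf t}$ with $\mathbf t\ne\mathbf 0$. ■

Symmetry served only to produce a second combination of shifts and dilates of $G$. It can be dropped if a second combination is given, as it is for two mixtures of the same components.

**Theorem 12.** *Let $G$ have the independence property, let $m\ge2$, and let*

$$f_i=\sum_{j=1}^mc_{ij}\,T_{\mathbf t_j}D_{s_j}G,\qquad i=1,2,$$

*where the scales are independent and the vectors $(c_{1j},c_{2j})$ are pairwise linearly independent. Suppose that also $f_i=\sum_{j=1}^m\tilde c_{ij}T_{\tilde{\mathbf t}_j}D_{\tilde s_j}H$, $i=1,2$, for a distribution $H$ and scales $\tilde s_j>0$. Then, after renumbering,*

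$$\tilde c_{ij}=cc_{ij},\qquad \tilde{\mathbf t}_j=\mathbf t_j+s_j\mathbf t,\qquad \tilde s_j=ss_j$$

*for some $c\ne0$, $\mathbf t\in\mathbb R^n$ and $s>0$. If $G,H\in\mathcal K$, then $G=cT_{\mathbf t}D_sH$.*

**Proof:** Write $f_i=\mu_iG=\tilde\mu_iH$. Both $\mu_i$ are nonzero, and $\mu_1$ is invertible in $\mathcal B$. Proposition 3 gives $\tilde\mu_i=\mu_i\nu$, and Proposition 6 gives $\nu=qD_s$. Only $m$ group elements can occur in $\tilde\mu_1$ and $\tilde\mu_2$ together, so $q$ has one term. The last assertion follows from Theorem 2. ■

## §5. Recovery from Moments

The method of [5] uses derivatives of $\hat f$ at the origin, that is, moments of $f$. We end by showing that such data also suffice for the blind problem.

Let $\tilde\mu$ be a trial expression of the form (3) with positive coefficients. The numbers $\tilde d_r=\sum_j\tilde c_j\tilde s_j^{\,r}$ are then positive. Let $F_r$ be the part of degree $r$ of the Taylor series of $\hat f$. The equation $\tilde\mu\Phi=\hat f$ has a unique formal solution $\Phi=\sum_r\Phi_r$, given by

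$$\tilde d_r\Phi_r=F_r-\sum_{l<r}\Phi_l\sum_{j=1}^m\tilde c_j\tilde s_j^{\,l}\,\frac{(-i\tilde{\mathbf t}_j\cdot\boldsymbol\omega)^{r-l}}{(r-l)!} .$$

The coefficients of $\tilde d_0\cdots\tilde d_r\Phi_r$ are polynomials in the trial parameters and in the moments of $f$ of order at most $r$. They can be written down without knowing $G$.

**Proposition 13.** *Let $G\in\mathcal K$ be nonzero and even, with $e^{\delta\|\mathbf x\|}G\in L^1(\mathbb R^n)$ for some $\delta>0$. For each $m$ there is an $N=N(G,m)$ with the following property. Let $f=\mu G$, where $\mu$ has positive coefficients and satisfies the conditions of Theorem 7 or of Theorem 9. Then a trial expression $\tilde\mu$ with $m$ positive coefficients satisfies*

$$(11)\qquad \Phi_1=\Phi_3=\dots=\Phi_{2N+1}=0$$

*if and only if $\tilde\mu=\mu\,cD_s$ for some $c,s>0$.*

**Proof:** If $\tilde\mu=\mu\,cD_s$, then $\Phi$ is the Taylor series of $c^{-1}\hat G(\cdot/s)$, which is even.

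For the converse, the moments of $f$ are polynomials in the parameters of $\mu$. So the coefficients of $\tilde d_0\cdots\tilde d_r\Phi_r$, for odd $r$, are polynomials in the parameters of $\mu$ and $\tilde\mu$. By Hilbert's basis theorem there is an $N=N(G,m)$ such that (11) makes all of them vanish.

Then $\Phi$ is even, so $\mu\hat G=\tilde\mu\Phi$ and $\mu^*\hat G=\tilde\mu^*\Phi$ as formal series. Choose nonzero $\alpha,\beta$ with $\alpha\tilde\mu=\beta\tilde\mu^*$. The Fourier transform of $(\alpha\mu-\beta\mu^*)G$ is real analytic and has zero Taylor series at the origin. It therefore vanishes, and Theorem 2 gives $\alpha\mu=\beta\mu^*$.

As in Proposition 3 and (9), it follows that $\mu^{-1}\tilde\mu$ is even. The proof of Theorem 7 or of Theorem 9 now gives $\tilde\mu=\mu\,cD_s$. ■

Once $\mu$ has been found from (11), the series (4) yields $G$ explicitly:

$$\hat G(\boldsymbol\omega)=\sum_{k\ge0}\widehat{\rho^ku^{-1}f}\,(\boldsymbol\omega),\qquad \boldsymbol\omega\ne\mathbf 0 .$$

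Indeed, the remainder after $k$ terms is $\widehat{\rho^kG}(\boldsymbol\omega)$. For some $C>0$ and $\lambda>1$ it is bounded by

$$C^k\sup\{|\hat G(\boldsymbol\xi)|:\ \|\boldsymbol\xi\|\ge\lambda^k\|\boldsymbol\omega\|\},$$

which tends to zero for every $G\in\mathcal K$.
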